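# Arbitrary convergence profiles in large multi-input LQR problems, and the sharp Łojasiewicz exponent at the border of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how far the "linear-exponential" description of the gradient flow for the continuous-time linear quadratic regulator (CT-LQR) extends beyond scalar plants. We consider controllable plants with positive definite weights and identity initial covariance. Fix a tolerance and any continuous curve decreasing from one to zero. We show that every plant of large enough order with at least two independent inputs has initial gains from which the normalized excess cost follows that curve within the tolerance, after a linear rescaling of time. If the input matrix is invertible, this happens even on high gain rays along which the gradient is bounded. We then determine two gradient exponents. Under a fixed stability margin, the gradient of the cost $J$ is unbounded for every non-scalar plant, contrary to an earlier claim. It is $O(J^{3/2})$, which is sharp whenever there are two independent inputs. Near a finite point of the border of stability, the gradient is at least of order $J^{1+1/\nu}$, where $\nu$ is the largest algebraic multiplicity of a closed-loop eigenvalue on the imaginary axis. This exponent is sharp in every neighborhood of every such point.

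## I. Introduction

Policy gradient methods tune a feedback law by descending its closed-loop cost, and the linear quadratic regulator is the standard test of what can be proved about them. The main tool is the Polyak-Łojasiewicz inequality (PŁI), which bounds the gradient from below by a function of the excess cost.

For the discrete-time LQR the classical PŁI holds globally [2]. In continuous time it holds on each sublevel set [3]–[5], and Cui, Jiang and Sontag [6] proved a global version whose comparison function saturates (see also [7]). Their result places the cost below an envelope that is first linear and then exponential in time.

De Oliveira, Cui and Sontag [1] asked what the solution itself looks like. For a scalar plant they found two behaviors: a straight line followed by an exponential when the initial gain is high, and much faster decay near the border of stability. For general plants they stated that the gradient converges along high gain curves satisfying a diagonalizability condition, diverges at the border, and is bounded under a stability margin [1, Lemmas 8–10]. They gave no rate of divergence beyond the scalar case. More recently, Liu [8] quantified the repulsion from the border at a simple zero eigenvalue, in a study of singular initial covariances.

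In this work we determine how much of the scalar picture survives. Section II defines convergence profiles and shows that the cost of a scalar feedback loop can approximate any positive function of its gain. Section III contains the three main results.

- At high gain, no particular shape survives. Every profile occurs, to any given accuracy and on a suitable time scale, in *every* plant of large enough order with two independent inputs (Theorem 1). The statement is in the spirit of the theorem of Greenbaum, Pták and Strakoš on GMRES [9], but the mechanism is unrelated.
- A stability margin does not bound the gradient of any non-scalar plant. The correct upper bound has order $J^{3/2}$, and it is attained whenever there are two independent inputs (Theorem 2). Lemmas 8 and 10 of [1] fail as stated, although the conclusion of [1] that there is no global PŁI remains true.
- The divergence at the border has an exact exponent, and the worst-case cost of solutions starting there obeys an exact power law (Theorem 3).

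Section IV lists what remains open. The proofs are collected in the appendix.

## II. Theoretical setup

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a stable, strictly proper transfer matrix $G$, let
$$\|G\|_{\mathcal H_2}^2=\frac1{2\pi}\int_{\mathbb R}\|G(i\omega)\|^2\,d\omega .$$
Convergence in $C^1$ means uniform convergence of values and gradients. Positive constants $c,C$ may depend on the plant and the weights, and may change from line to line.

### A. The CT-LQR cost and its gradient flow

Throughout, $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ form a controllable pair, and $Q,R\succ0$. Let $\mathcal G$ be the set of gains $K$ for which $M=A-BK$ is Hurwitz. Its boundary $\partial\mathcal G$ is the *border of stability*. For $\delta>0$, let $\mathcal G_\delta$ be the set on which $M+\delta I$ is Hurwitz.

For $K\in\mathcal G$, put $W=Q+K^\top RK$ and define $P,Y\succ0$ by
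$$M^\top P+PM+W=0,\qquad MY+YM^\top+I=0. \tag{1}$$
The cost and its gradient are
$$J(K)=\operatorname{tr}P=\operatorname{tr}(WY),\qquad \nabla J(K)=2(RK-B^\top P)Y. \tag{2}$$
Since $\|KY\|\le\|KY^{1/2}\|\,\|Y^{1/2}\|$, on all of $\mathcal G$ we have
$$\|P\|+\operatorname{tr}Y+\|KY\|\le CJ. \tag{3}$$

We use the following facts from [3]–[5]. The function $J$ is analytic, has compact sublevel sets, and has a unique minimizer $K_\star$, with value $J_\star$. On each sublevel set, $\|\nabla J\|^2\ge c(J-J_\star)$. The solution $\phi(t,K)$ of $\dot K=-\nabla J(K)$ exists for all $t\ge0$ and tends to $K_\star$.

### B. Convergence profiles and scalar feedback loops

**Definition 1.** A *profile* is a continuous nonincreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(t)\to0$. A gain $K\in\mathcal G\setminus\{K_\star\}$ *follows $\psi$ within $\epsilon$ on the time scale $\tau>0$* if
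$$\sup_{t\ge0}\left|\frac{J(\phi(\tau t,K))-J_\star}{J(K)-J_\star}-\psi(t)\right|<\epsilon .$$

A smooth convex cost $f$ produces only convex curves, because $\ddot f=2\nabla f^\top\nabla^2f\,\nabla f$ along its gradient flow. The LQR problem has a convex reformulation [4], so one might expect a similar restriction. We will rule this out by embedding in it the following problem with one gain.

**Definition 2.** Let $\mathcal I$ be a compact interval with $0$ in its interior. Let $p,\pi$ be nonzero real polynomials, with $p$ monic and $\deg\pi<\deg p=d$. The transfer function $g=\pi/p$ is *$\mathcal I$-admissible of order $d$* if $p+k\pi$ is Hurwitz for all $k\in\mathcal I$. For integers $j\ge0$ with $s^jg$ strictly proper, set
$$F_{g,j}(k)=\left\|\frac{s^jg(s)}{1+kg(s)}\right\|_{\mathcal H_2}^2 .$$

**Lemma 1.** *Let $F:\mathcal I\to(0,\infty)$ be of class $C^1$, and let $j\in\{0,1\}$. Then $F$ is a $C^1$ limit of positive multiples of functions $F_{g,j}$, where each $g$ is $\mathcal I$-admissible and has relative degree two.*

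The proof uses a lightly damped oscillator. The gain $k$ moves its resonant frequency, and a filter assigns the damping at each frequency.

## III. Profiles and gradient growth in LQR policy optimization

### A. Arbitrary profiles at high gain

**Theorem 1.** *For every profile $\psi$ and every $\epsilon>0$ there is an integer $n_0$, depending only on $\psi$ and $\epsilon$, with the following property. Let $(A,B)$ be controllable with $n\ge n_0$ and $\operatorname{rank}B\ge2$, and let $Q,R\succ0$.*

*(a) There are $\tau>0$ and a ray $K_\rho=K_0+\rho K_1$ in $\mathcal G$, with closed-loop spectrum independent of $\rho$ and $J(K_\rho)\to\infty$, such that for all large $\rho$ the gain $K_\rho$ follows $\psi$ within $\epsilon$ on the time scale $\tau\rho^{-4}$.*

*(b) If $B$ is square and invertible, there are also $\tau'>0$ and $K'$, with $-BK'$ Hurwitz, such that for all large $\rho$ the gain $\rho K'$ is stabilizing and follows $\psi$ within $\epsilon$ on the time scale $\tau'\rho$. Moreover, $\nabla J(\rho K')$ converges as $\rho\to\infty$.*

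*In both cases, for each such $\rho$, all sufficiently close initial gains also follow $\psi$ within $\epsilon$ on the same time scale.*

The plant is not tailored to the curve. Only its order has to be large, and the curve is encoded in the initial gain. For example, the problem $\dot x=u$ with cost $\int(\|x\|^2+\|u\|^2)\,dt$ consists of $n$ decoupled copies of a scalar problem of [1]. For large $n$, its gradient flow approximates concave curves and staircases with any prescribed number of plateaus.

Part (b) concerns the regime that gives a straight line in the scalar case. All poles diverge at the same rate, the gradient along the ray is bounded, and both cost and time are proportional to $\rho$. These properties therefore do not determine the shape.

There is no conflict with the upper envelope from [6]. The time scales in Theorem 1 may be much shorter than that of the envelope, and the theorem does not describe the last $\epsilon$-fraction of the excess cost.

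The construction splits the closed loop into two subsystems and lets one drive the other with gain $\rho$. A feedback of size $1/\rho$ in the reverse direction then changes the cost at leading order, and the flow initially optimizes only this feedback. If the driving subsystem is slow, the feedback acts through a single scalar gain. The next lemma makes this precise.

**Lemma 2.** *Let $\operatorname{rank}B\ge2$, let $\alpha>0$, and let $g=\pi/p$ be $\mathcal I$-admissible of order $d\le n/2$. There are $\beta>0$, a matrix $Z_1\ne0$ and, for each $\eta>0$, gains $K_0,K_1$ and a positive function $f_\eta$ on an open set $\Omega_\eta\ni0$ of $\mathbb R^{m\times n}$, such that:*

1. *For all $\rho$, the eigenvalues of $A-B(K_0+\rho K_1)$ are $-\alpha$ and $\eta$ times the roots of $p$.*
2. *The function $f_\eta(Z)$ is analytic in $(\eta,Z)$. As $\rho\to\infty$,*
$$\rho^{-2}J(K_0+\rho K_1+Z/\rho)\to f_\eta(Z)$$
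*in $C^1$ on compact subsets of $\Omega_\eta$.*
3. *Each compact subset of $\{Z:\langle Z_1,Z\rangle\in\mathcal I\}$ lies in $\Omega_\eta$ for small $\eta$. On that subset, $f_\eta(Z)/\eta\to\beta F_{g,0}(\langle Z_1,Z\rangle)$ in $C^1$ as $\eta\to0$.*

### B. A stability margin does not bound the gradient

The same construction shows how large the gradient can be when the poles stay away from the imaginary axis.

**Theorem 2.** *Let $\delta>0$.*

*(a) On $\mathcal G_\delta$, $\|\nabla J\|\le C(J+\delta^{-1/2}J^{3/2})$, with $C$ independent of $\delta$.*

*(b) If $\operatorname{rank}B\ge2$, there is a ray in $\mathcal G_\delta$ along which $J\to\infty$ and $\|\nabla J\|/J^{3/2}$ has a positive limit.*

*(c) If $n\ge2$, whatever the rank of $B$, there is a ray in $\mathcal G_\delta$ along which $\|\nabla J\|\to\infty$.*

Thus [1, Lemma 10] holds only for $n=1$. The linear-exponential estimate of [1, Definition 6] bounds the slope of the cost uniformly over initial conditions. At $t=0$ this slope is $-\|\nabla J\|^2$, so that estimate also fails for initial gains in $\mathcal G_\delta$ when $n\ge2$.

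The absence of a global PŁI [1, Corollary 1] can be recovered as follows. For $K=\rho K_\star$ with $\rho\ge1$, the Riccati solution $P_\star$ satisfies $\rho(M^\top P_\star+P_\star M)\preceq-W$. Hence $K\in\mathcal G$ and $J(K)\le\rho J_\star$. A global PŁI would give $-\frac d{dt}\sqrt{J-J_\star}\ge c\|\dot K\|$ along the flow, and so $(\rho-1)\|K_\star\|\le C\sqrt\rho$. This is false for large $\rho$.

### C. The exponent at the border of stability

For $\bar K\in\partial\mathcal G$, let $\nu(\bar K)$ be the largest algebraic multiplicity of an eigenvalue of $A-B\bar K$ on the imaginary axis.

**Theorem 3.** *Let $\bar K\in\partial\mathcal G$ and $\nu=\nu(\bar K)$. There are a neighborhood $\mathcal U$ of $\bar K$ and constants $c,C,t_0>0$ such that the following hold.*

*(a) For all $K\in\mathcal U\cap\mathcal G$ and $0<t\le t_0$,*
$$\|\nabla J(K)\|\ge c\,J(K)^{1+1/\nu},\qquad J(\phi(t,K))\le C\,t^{-\nu/(\nu+2)}. \tag{4}$$

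*(b) If $A-B\bar K$ has a Jordan block of size $\nu$ on the imaginary axis, then for all $K\in\mathcal U\cap\mathcal G$,*
$$J(\phi(t,K))\ge c\,t^{-\nu/(\nu+2)}\quad\text{whenever }\ \|K-\bar K\|^{\nu+2}\le t\le t_0 .$$

*(c) Whatever the Jordan structure, neither exponent in (4) can be improved on any neighborhood of $\bar K$.*

The bound on the cost in (4) does not depend on the initial cost, which is unbounded on $\mathcal U\cap\mathcal G$. Under the hypothesis of (b), every solution starting close to $\bar K$ follows the same power law up to constant factors. At a simple zero eigenvalue with all other eigenvalues stable, the result also follows from the pole expansion in [8, Proposition 3.1]. The difficulty is at multiple eigenvalues, where that expansion is not available.

**Corollary 1.** *On every bounded subset of $\mathcal G$ there is $c>0$ such that*
$$\|\nabla J\|\ge c\left[(J-J_\star)^{1/2}+(J-J_\star)^{1+1/n}\right].$$
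*For every plant, the exponent $1+1/n$ is the largest possible on the intersection of $\mathcal G$ with any sufficiently large ball about the origin.*

On bounded sets, then, the saturating comparison function of [6] can be replaced by a superlinear one. The best exponent valid on all such sets depends only on the order of the plant.

The proof of Theorem 3 rests on two lemmas. The first is a form of controllability, and it lets us argue locally as if all entries of $M$ were free.

**Lemma 3.** *For $K$ in a bounded subset of $\mathbb R^{m\times n}$ and all $Z\in\mathbb R^{n\times n}$,*
$$\|Z\|\le C\left(\|B^\top Z\|+\|M^\top Z-ZM^\top\|\right). \tag{5}$$
*Moreover, given any gain $\bar K$ and a neighborhood of it, every real matrix close enough to $A-B\bar K$ is similar to $A-BK$ for some $K$ in that neighborhood.*

Applying the second statement to $A-B\bar K-\sigma I$ with small $\sigma>0$ shows that $\partial\mathcal G$ is exactly the set of gains whose closed loop has spectral abscissa zero.

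The second lemma shows that a small perturbation of a stable matrix can remove, to first order, the dominant part of its Gramian.

**Lemma 4.** *Let $H,X\in\mathbb C^{d\times d}$ satisfy $HX+XH^*=-I$, where $X\succ0$ has largest eigenvalue $x_1>1$. There are $X_+\succeq0$ with $\operatorname{tr}X_+\ge x_1$ and a matrix $D$ such that*
$$HX_++X_+H^*=DX+XD^*,\qquad \|D\|\le(\sqrt d+\|H\|)\,x_1^{-1/d}.$$

### D. The double integrator

Theorems 2(c) and 3 can be seen in the smallest non-scalar example. Take $\dot x_1=x_2$, $\dot x_2=u$, $Q=I$ and $R=1$. Then $\mathcal G=\{k_1,k_2>0\}$, $K_\star=(1,\sqrt3)$, and solving (1) gives
$$J=\frac{(1+k_1)(1+k_1+k_1^2+k_2^2)}{2k_1k_2}.$$

The gain $K=(\rho^2,2\rho)$ places both poles at $-\rho$. Along this curve,
$$\frac{\partial J}{\partial k_2}=\frac{1+k_1}{2k_1}\left(1-\frac{1+k_1+k_1^2}{k_2^2}\right)\sim-\frac{\rho^2}8 .$$
For $\rho\ge1$, the matrix $B(K-K_\star)$ has rank one and nonzero trace, so it is diagonalizable. This is a counterexample to [1, Lemma 8]. The proof given there assumes that the diverging eigenvalues grow as fast as the gain, which fails here.

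At the corner $\bar K=0$ we have $\nu=2$ and $J\sim1/(2k_1k_2)$. On the diagonal $k_1=k_2$ the gradient has order $J^{3/2}$, and Theorem 3 gives a cost of order $t^{-1/2}$. At all other boundary points $\nu=1$, and the order is $t^{-1/3}$.

## IV. Conclusions and future works

The two regions identified in [1] generalize in different ways. Near the border of stability, one spectral multiplicity determines the sharp gradient inequality and the worst-case decay. At high gain, the envelope of [6] remains valid, but large multi-input plants can approximate any decreasing shape beneath it.

We do not know whether the approximation of arbitrary profiles extends to every single-input plant of large order. We have also not determined the sharp exponent on $\mathcal G_\delta$ for one input, or the smallest $n_0(\psi,\epsilon)$ in Theorem 1.

## Appendix

### A. Proofs of results from Section II

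#### Proof of Lemma 1

Choose $\omega_0$ with $\omega_0^2+k>0$ on $\mathcal I$, and put $\omega_k=\sqrt{\omega_0^2+k}$. Consider real filters
$$h(s)=\sum_{l=0}^Lc_l\left(\frac{1-s}{1+s}\right)^l .$$
With $T_l$ the Chebyshev polynomials,
$$\operatorname{Re}h(i\omega_k)=\sum_{l=0}^Lc_l\,T_l\!\left(\frac{1-\omega_k^2}{1+\omega_k^2}\right).$$
The argument of $T_l$ is a smooth function of $k$ with nonvanishing derivative. Polynomials are dense in $C^1$, so we can choose $h$ such that $\operatorname{Re}h(i\omega_k)>0$ on $\mathcal I$ and
$$\widetilde F(k)=\frac{\omega_k^{2j-2}}{2\operatorname{Re}h(i\omega_k)}$$
is as close to $F$ in $C^1$ as we wish. It remains to approximate $\widetilde F$.

For real $\sigma$, define the monic polynomials of degree $L+2$
$$p_{\sigma,k}(s)=(1+s)^L\left(s^2+\omega_k^2+\sigma s\,h(s)\right),$$
and let $g=(1+s)^L/p_{\sigma,0}$. Then $g$ has relative degree two, and $g/(1+kg)=(1+s)^L/p_{\sigma,k}$.

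For small $\sigma$ and all $k\in\mathcal I$, exactly $L$ roots of $p_{\sigma,k}$ lie in $|s+1|<1/4$. The other two are simple roots $\lambda,\bar\lambda$, analytic in $(\sigma,k)$. Implicit differentiation gives
$$\lambda=i\omega_k-\tfrac\sigma2h(i\omega_k)+O(\sigma^2).$$
Thus $\operatorname{Re}\lambda=-\sigma b(\sigma,k)$, where $b$ is analytic and $b(0,k)=\frac12\operatorname{Re}h(i\omega_k)>0$. In particular, $g$ is $\mathcal I$-admissible for small $\sigma>0$.

The impulse response of $s^jg/(1+kg)$ is $2\operatorname{Re}(\kappa e^{\lambda t})+y_0(t)$. The residue $\kappa$ is analytic in $(\sigma,k)$ and equals $(i\omega_k)^{j-1}/2$ at $\sigma=0$. Writing $y_0$ as a contour integral over $|s+1|=1/2$ shows that $y_0$ and $\partial_ky_0$ are $O(e^{-t/2})$, uniformly in $(\sigma,k)$. Squaring and integrating,
$$F_{g,j}(k)=\frac{|\kappa|^2}{\sigma b}-\operatorname{Re}\frac{\kappa^2}{\lambda}+\int_0^\infty\left(4\operatorname{Re}(\kappa e^{\lambda t})\,y_0+y_0^2\right)dt .$$
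The last two terms stay bounded in $C^1(\mathcal I)$ as $\sigma\downarrow0$. Hence $\sigma F_{g,j}\to\widetilde F$ in $C^1$. ∎

### B. Proofs of results from Section III

#### Proof of Lemma 2

*Step 1: the ray.* By Brunovský's theorem [10, Ch. 5], feedback and changes of state and input coordinates turn $(A,B)$ into $\operatorname{rank}B$ decoupled chains of integrators, possibly with unused inputs. Use further feedback to connect all chains but a shortest one in series. This leaves two decoupled chains, of lengths $n'\ge n/2$ and $n-n'\ge1$. Let $v_1,v_2\in\mathbb R^m$ be their input directions. Assign them the characteristic polynomials $s^d(s+\alpha)^{n'-d}$ and $(s+\alpha)^{n-n'}$, keeping them decoupled.

Return to the original coordinates. Call the resulting gain $\bar K$, and put $\bar M=A-B\bar K$. Let $\mathcal V$ be the generalized eigenspace of $\bar M$ for $-\alpha$. It contains $Bv_2\ne0$.

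On $\mathbb R^n/\mathcal V$, the map $\bar M$ is nilpotent with cyclic vector $Bv_1$. Taking coordinates in the basis $\bar M^{d-1}Bv_1,\dots,Bv_1$ gives $\Theta\in\mathbb R^{d\times n}$ with
$$\ker\Theta=\mathcal V,\qquad\Theta\bar M=N\Theta,\qquad\Theta Bv_1=e_d,$$
where $N$ is the upper shift matrix. Put $\Theta_\eta=\operatorname{diag}(\eta^{d-1},\dots,\eta,1)\Theta$. Then $\Theta_\eta\bar M=\eta N\Theta_\eta$ and $\Theta_\eta Bv_1=e_d$.

Write $g(s)=q^\top(sI-\Gamma)^{-1}e_d$, where $\Gamma=N-e_da^\top$ is the companion matrix of $p$. Define
$$K_0=\bar K+\eta\,v_1a^\top\Theta_\eta,\qquad K_1=\eta\,v_2q^\top\Theta_\eta .$$
The matrix $M_\rho=A-B(K_0+\rho K_1)$ agrees with $\bar M$ on $\mathcal V$ and satisfies $\Theta_\eta M_\rho=\eta\Gamma\Theta_\eta$. This proves statement 1.

*Step 2: the limit $\rho\to\infty$.* Let $E$ be the orthogonal projection onto $\mathcal V$. Put $E'=I-E$ and $S=\rho E+E'$. For $K=K_0+\rho K_1+Z/\rho$ in $\mathcal G$, the number $\rho^{-2}J(K)$ is the squared $\mathcal H_2$ norm of the system with state, input and output matrices
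$$S^{-1}(A-BK)S,\qquad S^{-1},\qquad \frac1\rho\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}S .$$
Since $E'M_0E=0$, $K_1E=0$ and $E'BK_1=0$, we have
$$S^{-1}(A-BK)S=EM_0E+E'M_0E'+\tfrac1\rho EM_0E'-BK_1-\left(E'+\tfrac1\rho E\right)BZ\left(E+\tfrac1\rho E'\right),$$
$$\tfrac1\rho KS=K_1+\left(K_0+\tfrac1\rho Z\right)\left(E+\tfrac1\rho E'\right).$$
All three system matrices are therefore polynomial in $(\eta,1/\rho,Z)$.

Set $1/\rho=0$, and use the coordinates $\xi=Ex\in\mathcal V$ and $z=\Theta_\eta x$. With input $w$, the system becomes
$$\dot z=\eta\Gamma z+\Theta_\eta(w-BZ\xi),\qquad y=\eta q^\top z,\qquad\dot\xi=\bar M\xi-Bv_2\,y, \tag{6}$$
with output $\big(Q^{1/2}\xi,\ R^{1/2}(\bar K\xi+v_2y)\big)$.

Let $\Omega_\eta$ be the set of $Z$ for which the state matrix of (6) is Hurwitz. It contains $0$. Let $f_\eta(Z)$ be the squared $\mathcal H_2$ norm of (6). The squared $\mathcal H_2$ norm is analytic in the matrices of a realization with Hurwitz state matrix, so statement 2 follows.

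*Step 3: the limit $\eta\to0$.* Define
$$\chi(s)=-(sI-\bar M|_{\mathcal V})^{-1}Bv_2,\qquad \zeta(s)=\begin{bmatrix}Q^{1/2}\chi(s)\\R^{1/2}(\bar K\chi(s)+v_2)\end{bmatrix},$$
$$\gamma_\eta(s)=q^\top(sI-\Gamma)^{-1}\Theta_\eta,\qquad \Delta_\eta(s,Z)=1+\gamma_\eta(s)BZ\chi(\eta s).$$
The characteristic polynomial of (6) is $(s+\alpha)^{n-d}\det(sI-\eta\Gamma)\,\Delta_\eta(s/\eta,Z)$. Its transfer matrix is $\zeta(s)\gamma_\eta(s/\eta)/\Delta_\eta(s/\eta,Z)$. Rescaling the frequency gives
$$\frac{f_\eta(Z)}\eta=\frac1{2\pi}\int_{\mathbb R}\frac{\|\zeta(i\eta\omega)\|^2\,\|\gamma_\eta(i\omega)\|^2}{|\Delta_\eta(i\omega,Z)|^2}\,d\omega . \tag{7}$$
This is positive, because $\chi(0)\ne0$ and $\gamma_\eta Bv_1=g\ne0$.

Let $\ell^\top=e_d^\top\Theta$ and $Z_1=B^\top\ell\,\chi(0)^\top$. We have $Z_1\ne0$ because $\ell^\top Bv_1=1$. Uniformly on $\operatorname{Re}s\ge0$, the function $\chi$ is bounded and
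$$\gamma_\eta(s)=g(s)\ell^\top+O\!\left(\frac\eta{1+|s|}\right),\qquad\chi(\eta s)=\chi(0)+O(\eta|s|). \tag{8}$$
Since $g$ is strictly proper, it follows that
$$\Delta_\eta(s,Z)=1+\langle Z_1,Z\rangle g(s)+O(\eta\|Z\|),$$
with an error term that is linear in $Z$.

By admissibility, $|1+kg(s)|$ is bounded away from zero for $k\in\mathcal I$ and $\operatorname{Re}s\ge0$. Hence the given compact set lies in $\Omega_\eta$ for small $\eta$. On that set, the integrand of (7) and its gradient in $Z$ are bounded by $C/(1+\omega^2)$. For each $\omega$ they converge uniformly in $Z$. Dominated convergence gives statement 3, with $\beta=\|\zeta(0)\|^2\|\ell\|^2>0$. ∎

#### Proof of Theorem 1

Choose $T>0$ with $\psi(T)<\epsilon/2$. Say that a smooth function $f$ on an open set *tracks from $z_0$ on the time scale $\tau$* if $f(z_0)>0$, its gradient flow $z(\cdot)$ from $z_0$ exists on $[0,\tau T]$, and
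$$\max_{0\le t\le T}\left|\frac{f(z(\tau t))}{f(z_0)}-\psi(t)\right|<\frac\epsilon2 .$$
We use three properties of this notion.

- Multiplying $f$ by a positive constant changes only the time scale.
- By Grönwall's inequality, tracking persists on the same time scale under small changes of $z_0$, and under perturbations of $f$ that are small in $C^1$ on a compact neighborhood of the trajectory.
- If $J-J_\star$ tracks from $K$, then $K$ follows $\psi$ within $\epsilon$. Indeed, both curves in Definition 1 are nonnegative and nonincreasing, and both are below $\epsilon$ at $t=T$.

The last two properties also give the final assertion of the theorem, once tracking is established.

*A scalar function that tracks.* Choose a smooth $\psi_1>0$ on $[-1,T+1]$ with $\psi_1'<0$, $\psi_1(0)=1$, and $|\psi_1-\psi|<\epsilon/2$ on $[0,T]$. To obtain it, extend $\psi$ by $1$ to $t<0$, mollify, add a small multiple of $e^{-t}$, and normalize. Put
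$$k(t)=\int_0^t\sqrt{-\psi_1'(r)}\,dr,\qquad \mathcal I=k([-1,T+1]),\qquad F(k(t))=\psi_1(t).$$
Then $F'(k)\dot k=\psi_1'=-\dot k^2$, so $\dot k=-F'(k)$. Hence $F$, on the interior of $\mathcal I$, tracks from $0$.

By Lemma 1 there are $\mathcal I$-admissible $g_0,g_1$ of relative degree two such that $F_{g_0,0}$ and $F_{g_1,1}$ track from $0$ in the interior of $\mathcal I$. Let $n_0$ be twice the larger of their orders. It depends only on $\psi$ and $\epsilon$.

*Part (a).* Apply Lemma 2 with $g=g_0$ and $\alpha=1$. Along the gradient flow of $\beta F_{g,0}(\langle Z_1,Z\rangle)$, the variable $k=\langle Z_1,Z\rangle$ satisfies $\dot k=-\beta\|Z_1\|^2F_{g,0}'(k)$. So this function tracks from $Z=0$.

By statement 3, we can fix $\eta$ so that $f_\eta$ tracks from $0$, on some time scale $\tau$. By statement 2, for all large $\rho$ so does
$$\tilde f(Z)=\rho^{-2}\big(J(K_\rho+Z/\rho)-J_\star\big).$$
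In the variable $Z$, the flow $\dot K=-\nabla J(K)$ reads $\dot Z=-\rho^4\nabla\tilde f(Z)$. Therefore $J-J_\star$ tracks from $K_\rho$ on the time scale $\tau\rho^{-4}$. The spectrum is constant by statement 1, and $J(K_\rho)\sim\rho^2f_\eta(0)\to\infty$.

*Part (b).* Let $J_0$ be the cost (2) with $A$ and $Q$ replaced by zero, defined where $-BK$ is Hurwitz. Run the proof of Lemma 2 for these data with $g=g_1$. Steps 1 and 2, formulas (7) and (8), and the estimate of $\Delta_\eta$ are unchanged.

Now $\bar M=-B\bar K$, so $s\chi+B(\bar K\chi+v_2)=0$. Therefore
$$\|\zeta(i\eta\omega)\|=\eta|\omega|\,\|R^{1/2}B^{-1}\chi(i\eta\omega)\| .$$
Since $\chi$ is strictly proper and $g$ has relative degree two, (8) gives
$$|\omega|\,\|\chi(i\eta\omega)\|\,\|\gamma_\eta(i\omega)\|\le\frac{C|\omega|}{1+\eta|\omega|}\left(\frac1{(1+|\omega|)^2}+\frac\eta{1+|\omega|}\right)\le\frac{2C}{1+|\omega|}.$$
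Dominated convergence in (7) now yields, in $C^1$ on the same compact sets,
$$\frac{f_\eta(Z)}{\eta^3}\to\|R^{1/2}B^{-1}\chi(0)\|^2\,\|\ell\|^2\,F_{g,1}(\langle Z_1,Z\rangle).$$
The constant is positive. The argument of part (a) then provides a gain $K'$ from which $J_0$ tracks, on some time scale $\tau'$. Fix both.

For the original data, $K\mapsto J(\rho K)/\rho$ is the cost associated with $(A/\rho,B,Q/\rho^2,R)$. Hence
$$\hat f(K)=\frac{J(\rho K)-J_\star}\rho\to J_0(K)$$
in $C^1$ on compact subsets of the domain of $J_0$. So $\hat f$ tracks from $K'$ on the time scale $\tau'$ for large $\rho$.

Since $\nabla\hat f(K)=\nabla J(\rho K)$, the gradient flow of $\hat f$ from $K'$ is $\phi(\rho t,\rho K')/\rho$. Thus $J-J_\star$ tracks from $\rho K'$ on the time scale $\tau'\rho$. Finally, $\nabla J(\rho K')\to\nabla J_0(K')$. ∎

#### Proof of Theorem 2

*Part (a).* Let $G(s)=W^{1/2}(sI-M)^{-1}$, so that $\|G\|_{\mathcal H_2}^2=J$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M$. Each entry of $G$ is strictly proper with denominator $\det(sI-M)$. The space of such functions has the orthonormal Takenaka–Malmquist basis [11]
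$$\varphi_j(s)=\frac{\sqrt{-2\operatorname{Re}\mu_j}}{s-\mu_j}\prod_{l<j}\frac{s+\bar\mu_l}{s-\mu_l},\qquad j=1,\dots,n.$$
On $\mathcal G_\delta$ we have $|\varphi_j(i\omega)|^2\le2/\delta$. By Cauchy–Schwarz, $\|G(i\omega)\|^2\le2nJ/\delta$ for all $\omega$.

The Gramians of this realization of $G$ are $P$ and $Y$. The largest singular value of $P^{1/2}Y^{1/2}$ is therefore the Hankel norm of $G$, which is at most its $\mathcal H_\infty$ norm [12]. Consequently
$$\|PY\|\le\|P^{1/2}\|\sqrt{2nJ/\delta}\,\|Y^{1/2}\|\le C\delta^{-1/2}J^{3/2}.$$
The claim follows from (2) and (3).

*Part (b).* Apply Lemma 2 with $g=1/(s+1)$, $\mathcal I=[-\frac12,\frac12]$ and $\alpha>\delta$. Here $F_{g,0}(k)=1/(2+2k)$, whose derivative at $0$ is nonzero. By statement 3, $\nabla f_\eta(0)\ne0$ for small $\eta$. This matrix is analytic in $\eta\in(0,\infty)$, so it is also nonzero for some $\eta>\delta$.

For that $\eta$, the ray $K_\rho=K_0+\rho K_1$ lies in $\mathcal G_\delta$. By statement 2,
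$$\rho^{-2}J(K_\rho)\to f_\eta(0)>0,\qquad \rho^{-3}\nabla J(K_\rho)\to\nabla f_\eta(0)\ne0 .$$

*Part (c).* By Heymann's lemma [10, Ch. 5], there are $\hat K$ and $v$ such that $(A-B\hat K,Bv)$ is controllable. The gains $\hat K+vk^\top$, $k\in\mathbb R^n$, are then in affine bijection with the monic characteristic polynomials of degree $n$. Fix $\alpha>\delta$. The polynomials
$$\big((s+\alpha)^2+\rho\big)(s+\alpha)^{n-2},\qquad\rho\ge0,$$
define a ray $K_0+\rho K_1$ in $\mathcal G_\delta$ with $K_1\ne0$.

From (1), $\operatorname{tr}Y^{-1}=-2\operatorname{tr}M=2n\alpha$. Thus $Y\succeq I/(2n\alpha)$, and $J\ge c\rho^2$ for large $\rho$. Since $J$ is rational in $\rho$, its derivative $\langle\nabla J,K_1\rangle$ tends to infinity. ∎

#### Proof of Lemma 3

Let $e=\|B^\top Z\|+\|M^\top Z-ZM^\top\|$. Since $A^\top=M^\top+K^\top B^\top$, we have $A^\top Z=ZM^\top+O(e)$. Hence
$$B^\top(A^\top)^{j+1}Z=B^\top(A^\top)^jZM^\top+O(e).$$
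By induction, $B^\top(A^\top)^jZ=O(e)$ for $0\le j<n$. The controllability matrix has rank $n$, so (5) follows.

Let $\bar M=A-B\bar K$. The map $(K,S)\mapsto S(A-BK)S^{-1}$ has differential $(\Delta,\Sigma)\mapsto-B\Delta+\Sigma\bar M-\bar M\Sigma$ at $(\bar K,I)$. A matrix $Z$ orthogonal to its range satisfies $B^\top Z=0$ and $\bar M^\top Z=Z\bar M^\top$, so $Z=0$ by (5). The map is therefore a submersion at $(\bar K,I)$, which gives the second statement. ∎

#### Proof of Lemma 4

After a unitary change of basis, $X=\operatorname{diag}(x_1,\dots,x_d)$ with $x_1\ge\dots\ge x_d$. Put $\hat x_j=\max\{x_j,1\}$ and $\hat x_{d+1}=1$. The $d$ ratios $\hat x_j/\hat x_{j+1}$ have product $x_1$. So for some $k$,
$$\hat x_k/\hat x_{k+1}\ge x_1^{1/d}>1 .$$
In particular $x_k=\hat x_k\ge x_1^{1/d}$.

Partition the matrices after index $k$, with empty second blocks if $k=d$. Write $X=\operatorname{diag}(X_1,X_2)$ and set
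$$X_+=\begin{bmatrix}X_1&0\\0&0\end{bmatrix},\qquad D=\begin{bmatrix}-\frac12X_1^{-1}&0\\H_{21}&0\end{bmatrix}.$$
Both $HX_++X_+H^*$ and $DX+XD^*$ equal
$$\begin{bmatrix}-I&X_1H_{21}^*\\H_{21}X_1&0\end{bmatrix}.$$
The lower left block of the Lyapunov equation gives $H_{21}=-X_2H_{12}^*X_1^{-1}$, so $\|H_{21}\|\le\|H\|x_1^{-1/d}$. Also $\|X_1^{-1}\|\le\sqrt d\,x_1^{-1/d}$. ∎

#### Proof of Theorem 3

We work with $K\in\mathcal G$ in a ball around $\bar K$, which we shrink finitely many times. Since sublevel sets are compact in $\mathcal G$, the cost is as large as we wish on this ball.

*Step 1: the gradient controls $PY$.* By (1) and (2),
$$M^\top(PY)-(PY)M^\top=P-WY,\qquad B^\top PY=RKY-\tfrac12\nabla J .$$
Lemma 3 and (3) give
$$\|PY\|\le C(\|\nabla J\|+J). \tag{9}$$

*Step 2: spectral blocks.* Let $\lambda_j$ be the distinct eigenvalues of $A-B\bar K$, with multiplicities $d_j$. Let $\Pi_j$ be the spectral projection of $M$ for its eigenvalues near $\lambda_j$. It is analytic in $K$ near $\bar K$.

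Let the columns of $U_j\in\mathbb C^{n\times d_j}$ be an orthonormal basis of the range of $\Pi_j^*$. Put $V_j=\Pi_jU_j$ and $H_j=U_j^*MU_j$. These matrices are bounded, and
$$\Pi_j=V_jU_j^*,\qquad U_j^*V_j=I,\qquad U_j^*M=H_jU_j^*,\qquad MV_j=V_jH_j .$$
The blocks $X_{jl}=U_j^*YU_l$ satisfy
$$H_jX_{jl}+X_{jl}H_l^*=-U_j^*U_l,\qquad Y=\sum_{j,l}V_jX_{jl}V_l^* .$$

The operator $X\mapsto H_jX+XH_l^*$ is bounded, and its eigenvalues are close to $\lambda_j+\bar\lambda_l$. All $\lambda_j$ lie in the closed left half-plane, so this number vanishes only if $j=l$ and $\lambda_j$ is on the imaginary axis. In all other cases Cramer's rule shows that $X_{jl}$ is bounded.

Since $J\le C\|Y\|$ is large, there is a $j$, possibly depending on $K$, such that $\lambda_j$ is on the imaginary axis and $X_{jj}$ has largest eigenvalue $x_1\ge cJ>1$. For this $j$ we have $d_j\le\nu$. Write $X=X_{jj}$, $H=H_j$ and $V=V_j$. The identity $U_j^*YPV=\sum_lX_{jl}V_l^*PV$, together with (3) and (9), gives
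$$\|XV^*PV\|\le C(\|\nabla J\|+J). \tag{10}$$

*Step 3: the gradient inequality.* Take $X_+$ and $D$ from Lemma 4, so that $\|D\|\le CJ^{-1/\nu}$. Put $Y_+=VX_+V^*$. Since $U_j^*V=I$, we have $V^*V\succeq I$, and hence $\operatorname{tr}Y_+\ge x_1$. By (1),
$$cJ\le\operatorname{tr}(WY_+)=-\operatorname{tr}\big(P(MY_++Y_+M^\top)\big)=-2\operatorname{Re}\operatorname{tr}(DXV^*PV).$$
With (10), this yields $J^{1+1/\nu}\le C(\|\nabla J\|+J)$. Since $J$ is large, the last term can be absorbed, and the first inequality in (4) follows.

*Step 4: the flow.* While a solution remains in the ball, Step 3 gives $\frac d{dt}J^{-1-2/\nu}\ge c$. Hence $J(\phi(t,K))\le Ct^{-\nu/(\nu+2)}$.

By Cauchy–Schwarz and $\dot J=-\|\dot K\|^2$, the length traveled during $[s,2s]$ is at most
$$\sqrt{s\,J(\phi(s,K))}\le Cs^{1/(\nu+2)} .$$
Summing over $s=t/2,t/4,\dots$ gives
$$\|\phi(t,K)-K\|\le Ct^{1/(\nu+2)}. \tag{11}$$
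Let $\mathcal U$ be the concentric ball of half the radius. By (11), solutions starting in $\mathcal U\cap\mathcal G$ cannot leave the original ball before a uniform time $t_0>0$. This proves (a).

*Step 5: a lower bound on the cost.* Under the hypothesis of (b), we claim that near $\bar K$,
$$J(K)\ge c\,r^{-\nu},\qquad r=\|K-\bar K\|. \tag{12}$$
Together with (11), this gives $J(\phi(t,K))\ge c\,(r+Ct^{1/(\nu+2)})^{-\nu}$, which proves (b) after shrinking $\mathcal U$ and $t_0$. To prove (12) we use the first two power sums of the perturbed eigenvalues, an idea from the theory of stable perturbations [13].

Now let $\lambda_j$ be an imaginary eigenvalue with a Jordan block of size $\nu$, so that $d_j=\nu$. Put $\hat H=H_j-\lambda_jI$ and $X=X_{jj}$. Then $\hat HX+X\hat H^*=-I$, and
$$\Pi_j(M-\lambda_jI)^l=V_j\hat H^lU_j^*\qquad(l\ge0).$$
The left side is analytic in $K$. At $\bar K$, it has zero trace for $l\ge1$ and is nonzero for $l=\nu-1$. Therefore
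$$|\operatorname{tr}\hat H|+|\operatorname{tr}\hat H^2|\le Cr,\qquad\|\hat H^{\nu-1}\|\ge c. \tag{13}$$

Work in an orthonormal eigenbasis of $X$, with eigenvalues $x_1\ge\dots\ge x_\nu$. The entries of $\hat H$ satisfy
$$\operatorname{Re}h_{aa}=-\frac1{2x_a},\qquad h_{ba}=-\bar h_{ab}\,\frac{x_b}{x_a}\quad(a\ne b).$$
The bound on $\operatorname{tr}\hat H$ gives $x_\nu\ge c/r$. The bound on $\operatorname{tr}\hat H^2$ then gives
$$\sum_a(\operatorname{Im}h_{aa})^2+2\sum_{a<b}|h_{ab}|^2\frac{x_b}{x_a}=\sum_a(\operatorname{Re}h_{aa})^2-\operatorname{Re}\operatorname{tr}\hat H^2\le Cr. \tag{14}$$

Thus all entries of $\hat H$ on or below the diagonal are $O(\sqrt r)$. As $\hat H$ is bounded,
$$\|\hat H^{\nu-1}\|=\prod_{a<\nu}|h_{a,a+1}|+O(\sqrt r).$$
By (13), each $|h_{a,a+1}|$ is bounded away from zero for small $r$. Then (14) gives $x_{a+1}\le Cr\,x_a$ for every $a<\nu$. Hence $x_1\ge cr^{-\nu}$, and (12) follows from $J\ge\lambda_{\min}(Q)\,x_1$.

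*Step 6: sharpness.* In the real Jordan form of $A-B\bar K$, link consecutive blocks with the same eigenvalue by a small superdiagonal entry, or by a small multiple of $I_2$ for a complex pair. This gives real matrices arbitrarily close to $A-B\bar K$, with the same characteristic polynomial and one Jordan block per eigenvalue. By Lemma 3, every open neighborhood of $\bar K$ contains a point $\hat K\in\partial\mathcal G$ with $\nu(\hat K)=\nu$ that satisfies the hypothesis of (b).

For small $t$, choose $K\in\mathcal G$ with $\|K-\hat K\|^{\nu+2}\le t$. Apply (a), (b) and (11) at $\hat K$. During $[t,2t]$, the solution lies in the given neighborhood, and its cost is between two positive multiples of $t^{-\nu/(\nu+2)}$. So the second exponent in (4) is sharp.

At some time in $[t,2t]$,
$$\|\nabla J\|^2\le\frac{J(\phi(t,K))}t\le CJ^{2+2/\nu}.$$
The cost at these points tends to infinity as $t\to0$, so the first exponent is sharp too. ∎

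#### Proof of Corollary 1

The closure of the bounded set meets $\partial\mathcal G$ in a compact set. Cover it by finitely many open neighborhoods from Theorem 3(a), chosen so that $J\ge J_\star+1$ at their stabilizing gains. Since $\nu\le n$, the inequality holds there.

The rest of the bounded set lies in a compact subset of $\mathcal G$. There $J$ is bounded, and the inequality follows from the PŁI on sublevel sets.

For sharpness, pole placement gives a gain $\bar K$ with $A-B\bar K$ nilpotent. Then $\bar K\in\partial\mathcal G$ and $\nu(\bar K)=n$. Theorem 3(c) applies to every ball containing $\bar K$ in its interior. ∎
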